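# A MOUNTAIN-PASS FORMULA FOR THE BEST SMALL-GAIN CONVERGENCE RATE IN ADAPTIVE ESTIMATION OF TYPICAL HIGH-ORDER PLANTS

Claude

*Autonomous unpublished manuscript*

**Abstract** At small gain, the convergence rate of a gradient-based estimator is measured by the minimum eigenvalue of the regressor covariance. For a stable scalar plant, the largest value of this eigenvalue over stationary inputs of unit power is expressed through the height of a mountain pass in a landscape built from the poles and zeros. The expression is accurate to within factors polynomial in the order and the inverse stability margin. As a lower bound it holds for every coprime plant. As an upper bound it holds with high probability when the poles and zeros are independent and bounded, with bounded densities, and it fails for some exceptional plants. For noise-free plants with poles and zeros drawn from fixed distributions of this kind, the exact exponential dependence on the order follows. For noise-free families whose pass is a single real nondegenerate saddle, the asymptotically optimal input is a first-order autoregression with its pole at the saddle.

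**Keywords** adaptive systems; identification; convergence rate; experiment design; high-order systems; Hankel singular values.

## 1. INTRODUCTION

Consider a scalar plant of order $n$,

$$A(q)y_k=B(q)u_k+L(q)w_k \qquad (1.1)$$

where $q$ is the forward shift and $w_k$ is zero-mean white noise of variance $\sigma^2\ge0$. Throughout, $A$ and $L$ are real monic polynomials of degree $n$ with roots in $|z|\le\rho<1$, and $B$ is a real polynomial of degree at most $n$, coprime with $A$. The roots of $A$ and $B$ are called the poles and the zeros.

Filtering $u$ and $y$ by $q^n/L(q)$ gives signals $u^f,y^f$ and a regression $y_k^f=X_k'\theta+w_k$, where

$$X_k=(y^f_{k-1}\ \cdots\ y^f_{k-n}\ \ u^f_k\ \cdots\ u^f_{k-n})' \qquad (1.2)$$

and $\theta$ lists, up to sign, the free coefficients of $A$ and $B$. The choice $L=z^n$ is the ordinary equation error scheme. The choice $L=A$, $\sigma=0$ makes $X_k$ the output error gradient at the true parameter.

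The homogeneous error equation of the LMS estimator of $\theta$ is

$$v_{k+1}=(I-\mu X_kX_k')v_k. \qquad (1.3)$$

Bitmead, Anderson and Ng (1984) showed, under moment and covariance decay conditions, that for small $\mu$ it converges at a rate arbitrarily close to $(1-\mu\alpha)^k$. Here $\alpha$ is the minimum eigenvalue of $M=E[X_kX_k']$. They proposed choosing the input to maximize $\alpha$. They also observed that this criterion is hard to analyse, and that for plants with poles the solution depends implicitly on the plant.

Let $\alpha^*$ be the supremum of $\alpha$ over stationary inputs which are independent of $w$ and have power at most one. Let $\alpha_w$ be the value for unit white noise. We ask how large $\alpha^*$ is, which feature of the plant decides it, and which input attains it.

Two lines of earlier work bear on these questions. The first treats input design as a convex program, to be solved numerically for each plant (Jansson and Hjalmarsson (1984 criteria included, 2005)). Closed forms exist for certain other objectives. In particular, a first-order autoregression is optimal for estimating one real nonminimum phase zero (Mårtensson et al. (2005)).

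The second line supplies inequalities. Some plant classes need superpolynomially or exponentially many samples (Tsiamis and Pappas (2021), Sun et al. (2023)). Short experiments have been compared with optimal ones when the state is measured (Peregudin and Dinh (2026)). The decay of Hankel singular values can be estimated from the poles (Antoulas et al. (2002), Beckermann and Townsend (2017)). Zeros enter through measures $d$ of nearness to a pole-zero cancellation (Beckermann and Labahn (1998)). However, the corona estimates for the associated Bezout equation range from $d^{-1}$ to about $d^{-2}$, and this gap is real (Carleson (1962), Treil (2002)). When $d$ is exponentially small in $n$, such estimates leave even the exponent undetermined.

Here we identify the quantity which closes this gap for typical plants. Put $\tilde A(z)=z^nA(1/z)$, define $\tilde L$ likewise, and set

$$W=\frac{AB}{\tilde A\tilde L},\qquad h=\inf_\gamma\ \max_{z\in\gamma}|W(z)|. \qquad (1.4)$$

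The infimum is over paths in the closed unit disc which start at a pole and end at a zero or on the unit circle. If the landscape $|W|$ is flooded, lakes form around the poles and zeros. The *pass height* $h$ is the level at which a lake containing a pole first reaches a zero or the circle. The main result is

$$\frac1{\alpha^*}\ \approx\ \frac{1+\|\theta\|^2}{h^2+\sigma^2}+\|L\|^2 \qquad (1.5)$$

up to polynomial factors, where $\|L\|$ is the norm of the coefficient vector. The lower bound on $\alpha^*$ holds for every plant. The upper bound holds with high probability when the poles and zeros are independent and bounded, with bounded densities.

Section 2 proves (1.5) and derives exact exponents from it. Section 3 treats the choice of input.

## 2. CONVERGENCE RATE IN TERMS OF POLES AND ZEROS

For a function on the unit circle, $\|\cdot\|$ denotes the root mean square and $\|\cdot\|_\infty$ the maximum modulus. Thus $\|A\|^2+\|B\|^2=1+\|\theta\|^2$. The letter $C$ denotes absolute constants. Put

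$$K=(2n+1)\frac{1+\rho}{1-\rho},\qquad \beta=\frac A{\tilde A},\qquad H=\frac B{\tilde L},\qquad T(x)=\frac{1+\|\theta\|^2}{x^2+\sigma^2}+\|L\|^2 .$$

Both $\beta$ and $H$ are analytic on the closed disc, $|\beta|=1$ on the circle, and $W=\beta H$.

Identify a real or complex vector $v$ of dimension $2n+1$ with polynomials $(a,b)$, where $\deg a<n$ and $\deg b\le n$. Then (1.1) gives

$$X_k'v=\frac{aB+bA}{AL}(q)\,u_k+\frac aA(q)\,w_k. \qquad (2.1)$$

Write

$$f=\frac aA,\qquad g=\frac{Bf+b}{\tilde L},\qquad\text{so that}\qquad a=Af,\quad b=\tilde Lg-Bf. \qquad (2.2)$$

If the input has spectral measure $\nu$, then

$$E|X_k'v|^2=\int|g|^2d\nu+\sigma^2\|f\|^2. \qquad (2.3)$$

We shall often use

$$\|f\|_\infty^2\le K\|f\|^2,\qquad \|g\|_\infty^2\le K\|g\|^2. \qquad (2.4)$$

To see this, let a polynomial $P$ have its roots $p_i$ in $|z|\le\rho$. The strictly proper functions with denominator $P$ have an orthonormal basis whose members have squared moduli $(1-|p_i|^2)/|z-p_i|^2\le(1+\rho)/(1-\rho)$ on the circle (Ninness and Gustafsson (1997)). Apply the Cauchy-Schwarz inequality with $P=A$ and $P=zAL$. The same bound holds for polynomials of degree at most $n$.

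Let $P_-$ be the orthogonal projection onto negative powers of $z$. Applied to a rational function, it gives the sum of the principal parts inside the circle. Let $\mathcal K$ be the space of functions $a/A$ with $\deg a<n$, and define

$$s=\min\{\|P_-(Hf)\|:\ f\in\mathcal K,\ \|f\|=1\}. \qquad (2.5)$$

Coprimeness gives $s>0$. The operator in (2.5) is of the kind studied by Sarason (1967). When $L=A$ we have $Hf=(B/A)\beta f$, and $\beta\mathcal K$ is the orthogonal complement of the kernel of the Hankel operator of $B/A$. In that case $s$ is the smallest of the $n$ Hankel singular values of the plant.

The argument rests on three lemmas, which are proved in the appendix. The first reduces the design problem to the evaluation of $s$.

**Lemma 1**

For every plant,

$$\frac1{2K\,T(s)}\le\alpha_w\le\alpha^*\le\frac{17K^3}{T(s)}. \qquad (2.6)$$

The second follows by integrating around the shores of the lakes. Level curves are a classical tool for such estimates (Carleson (1962)), and the merging of lakes also occurs in eigenvalue perturbation theory (Alam and Bora (2005)).

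**Lemma 2**

For every plant, $s\ge h/K^2$.

The converse is the main difficulty, because a contour integral may be exponentially smaller than its integrand. We show that this is rare under the following condition.

*Condition R.* The poles and zeros are divided in a fixed way into real roots and conjugate pairs. The real roots and one member of each pair are independent. Their moduli are at most $D$, where $D\ge1$, and their densities with respect to length or area are at most $D$. The leading coefficient of $B$ is any nonzero number, and $L$ is either nonrandom or equal to $A$.

This covers small independent perturbations of the roots of any given plant, as in smoothed analysis (Spielman and Teng (2004)). For bounded roots, uniform perturbations of size $\epsilon$ give $D$ of order $\epsilon^{-2}$.

**Lemma 3**

Assume Condition R, let $0<\eta<1$, and put $\delta=\eta/(34K^2D^2)$. With probability at least $1-\eta$, the roots of $AB$ are at mutual distances at least $\delta$ and

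$$s\le CK^8D^4\eta^{-2}\,h. \qquad (2.7)$$

These lemmas give the main theorem.

**Theorem 1**

(a) For every plant,

$$\alpha^*\ge\alpha_w\ge\frac1{2K^5\,T(h)}. \qquad (2.8)$$

(b) Under Condition R, with probability at least $1-\eta$,

$$\alpha^*\le\frac{CK^{19}D^8\eta^{-4}}{T(h)}. \qquad (2.9)$$

**Proof**

The function $T$ is decreasing, and $T(x/c)\le c^2T(x)$ for $c\ge1$. Lemma 2 therefore gives $T(s)\le K^4T(h)$. On the event of Lemma 3 we have $T(h)\le CK^{16}D^8\eta^{-4}T(s)$. Substitute these in (2.6).

∇∇∇

Some plants must be excluded from (2.9). Take $A=z^n-r^n$, $B=z^n+r^n$, $L=z^n$ and $\sigma=0$, with $0<r<1$. Then $P_-(Hf)=2r^nf$, so $s=2r^n$. The radial path from a pole through the origin to a zero gives $h\le r^{2n}/(1-r^{2n})$. This symmetric plant is exponentially faster than (1.5) predicts. By part (a), no plant is slower than predicted by more than a polynomial factor.

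The polynomial factors vanish on the exponential scale, so Theorem 1 yields exact exponents. Let $\pi_A$ and $\pi_B$ be probability distributions in the plane, symmetric under conjugation, with bounded densities and compact supports. Suppose the support of $\pi_A$ lies in the open unit disc. Define

$$U_A(z)=\int\log|z-p|\,d\pi_A(p),\qquad \tilde U_A(z)=\int\log|1-pz|\,d\pi_A(p),$$

and define $U_B$ from $\pi_B$ in the same way as $U_A$. For a continuous function $U$, let $\operatorname{pass}(U)=\inf_\gamma\max_\gamma U$. The paths now run in the closed disc from the support of $\pi_A$ to the support of $\pi_B$ or to the circle. Constant paths are allowed.

**Theorem 2**

For even $n$, let the poles be $n/2$ independent samples from $\pi_A$ together with their conjugates. Let $B$ be monic, with $n$ zeros drawn independently from $\pi_B$ in the same way. If $L=z^n$ and $\sigma=0$, then almost surely

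$$\lim_{n\to\infty}\frac1{2n}\log\alpha^*=\operatorname{pass}(U_A+U_B-\tilde U_A)-\max_{|z|=1}\max(U_A,U_B). \qquad (2.10)$$

The limit is strictly negative if the support of $\pi_B$ meets the open disc. Moreover, the smallest Hankel singular value $s_n$ of the plant satisfies, almost surely,

$$\lim_{n\to\infty}\frac1n\log s_n=\operatorname{pass}(U_A+U_B-2\tilde U_A). \qquad (2.11)$$

**Proof**

Condition R holds with fixed $D$ and $\rho$. Take $\eta=n^{-2}$. By the Borel-Cantelli lemma, the conclusions of Lemma 3 hold for all large $n$, with $\delta$ of order $n^{-4}$.

Let $U=U_A+U_B-\tilde U_A$, which is continuous because the densities are bounded. Put $\epsilon=\delta/(10n)$. Form $U_n$ from $n^{-1}\log|W|$ by replacing $\log|z-y|$ with $\log\max(|z-y|,\epsilon)$ for each root $y$ of $AB$. Then $U_n\ge n^{-1}\log|W|$, with equality at distance at least $\epsilon$ from the roots.

The function $U_n$ is a sum of $n$ independent terms of size $O(n^{-1}\log n)$. Its Lipschitz constant is $O(1/\epsilon)$, and $EU_n\to U$ uniformly. Hoeffding's inequality on a net of polynomial size shows that, almost surely, $U_n\to U$ uniformly on the closed disc.

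Let $\gamma$ be a path of diameter at least $\delta$, and let $z\in\gamma$. The path has points at every distance in $[0,\delta/2]$ from $z$. The $\epsilon$-discs about the roots account for a set of distances of measure at most $4n\epsilon<\delta/2$. Hence some point of $\gamma$ within $\delta/2$ of $z$ lies outside all these discs. It follows that, uniformly over such paths,

$$\max_\gamma n^{-1}\log|W|=\max_\gamma U+o(1). \qquad (2.12)$$

Every path in (1.4) has diameter at least $\delta$ and is admissible for $\operatorname{pass}(U)$. Conversely, the samples become dense in the supports. A path admissible for $\operatorname{pass}(U)$ can therefore be extended, by segments of vanishing length, to one admissible in (1.4). Thus $n^{-1}\log h\to\operatorname{pass}(U)$.

The argument for (2.12), applied to $A$ and $B$ on the unit circle, shows that $(2n)^{-1}\log(1+\|\theta\|^2)$ tends to the maximum in (2.10). Since $h^2\le\|B\|_\infty^2\le K(1+\|\theta\|^2)$, the term $\|L\|^2=1$ does not affect the exponent of $T(h)$. Theorem 1 now gives (2.10).

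In the open disc $U_A<\tilde U_A$, so $U<U_B\le\max_{|z|=1}U_B$ there. A segment joining the two supports inside the disc proves strict negativity. Finally, (2.11) follows from Lemmas 2 and 3 by the same evaluation of $h$, with $L=A$.

∇∇∇

As an example, let both distributions be uniform on $|z|\le r<1$. Then $\tilde U_A=0$, and $U_A=U_B$ vanishes on the circle and has minimum $\log r-\tfrac12$ at the origin. Hence

$$(\alpha^*)^{1/n}\to r^4/e^2 .$$

Now let $d=\min_{|z|\le1}(|A|+|B|)$. No point is closer than $\delta/2$ to both a pole and a zero, so the estimates in the proof give $d^{1/n}\to re^{-1/2}$. On the exponential scale the best rate is therefore $d^4$. A single near cancellation in a plant of fixed order would suggest $d^2$.

## 3. EXPERIMENT DESIGN FOR HIGH-ORDER PLANTS

The optimal input depends on the plant which is to be estimated. The next result bounds the cost of avoiding this circularity by using white noise. It also shows that nonstationary or feedback inputs cannot remove the slow initial transient. The last step of its proof is the argument of O'Donnell and Venkateswaran (2021) for products of projections.

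**Theorem 3**

For every plant, $\alpha^*\le K\alpha_w$.

Further, start the plant and filter at rest, and apply any input with $E\sum_{j<k}u_j^2\le k$, feedback being allowed. Run (1.3) with gains $0\le\mu_j\le\mu$ satisfying $\mu_j\|X_j\|^2\le1$. There is a unit vector $v_0$, not depending on the input or the gains, for which

$$E\|v_k\|^2\ge1-8K\mu k\,\alpha_w. \qquad (3.1)$$

**Proof**

Let $v_0$ be a real unit eigenvector belonging to $\alpha_w$. By (2.4), its functions $f$ and $g$ satisfy $\|g\|_\infty^2+\sigma^2\|f\|^2\le K\alpha_w$. With (2.3), this proves the first claim. With (2.1), it gives

$$E\sum_{j<k}(X_j'v_0)^2\le2kK\alpha_w .$$

Put $e_j=X_j'v_j$ and $\Delta=1-\|v_k\|^2$. The gain restriction gives $\Delta\ge\sum_{j<k}\mu_je_j^2$. Therefore

$$\frac\Delta2\le1-v_0'v_k=\sum_{j<k}\mu_j(X_j'v_0)e_j\le\Big(\Delta\,\mu\sum_{j<k}(X_j'v_0)^2\Big)^{1/2}.$$

Thus $\Delta\le4\mu\sum_{j<k}(X_j'v_0)^2$, and (3.1) follows.

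∇∇∇

When the pass is a single real saddle, the polynomial factors can be removed and the design problem solved. Consider a sequence of plants of order $n\to\infty$, with $L=z^n$ and $\sigma=0$, and write $W_n$ for $W$. No randomness is needed.

*Condition S.* There is a piecewise smooth Jordan curve $\Gamma$ in the open disc with the following properties.

- It encloses every pole and no zero.
- A fixed neighbourhood of $\Gamma$ contains no poles or zeros, and $n^{-1}\log|W_n|$ converges uniformly there to a function $U$.
- The minimum of $U$ on $\Gamma$ is attained only at a real point $x$, near which $\Gamma$ is a vertical segment.
- At $x$ the gradient of $U$ vanishes, and its second derivative $\kappa$ in the vertical direction is positive.

**Theorem 4**

Let $L=z^n$ and $\sigma=0$, and assume Condition S. Then $W_n$ has real critical points $x_n\to x$, and

$$\alpha^*\sim\frac{2\pi n\kappa\,W_n(x_n)^2}{V_n^2},\qquad V_n^2=\Big\|\frac A{z-x}\Big\|^2+\Big\|\frac B{z-x}\Big\|^2. \qquad (3.2)$$

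With $\xi_k$ unit white noise, the input

$$u_k=xu_{k-1}+\sqrt{1-x^2}\,\xi_k \qquad (3.3)$$

achieves $\alpha/\alpha^*\to1$, whereas $\alpha_w/\alpha^*\to1-x^2$. Every sequence of admissible inputs with $\alpha/\alpha^*\to1$ has $E[u_ku_{k+j}]\to x^{|j|}$ for each fixed $j$.

**Proof**

Near $x$ write $W_n=\pm\exp(n\psi_n)$, with $\psi_n$ analytic and real on the real axis. The $\psi_n$ converge together with their derivatives. The limit has first derivative $0$ and second derivative $-\kappa$ at $x$. Hence $\psi_n'$ has a real zero $x_n\to x$.

Translate $\Gamma$ by $x_n-x$. On a short vertical segment $t=x_n+iy$ of fixed length, $\operatorname{Re}\psi_n(t)\ge\psi_n(x_n)+\kappa y^2/4$. On the rest of the curve, $|W_n(x_n)/W_n(t)|$ is exponentially small. Put $\omega_n=\sqrt{2\pi n\kappa}\,|W_n(x_n)|$. Rescaling $y$ by $\sqrt n$ and using dominated convergence, we find that the measures

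$$\frac{\omega_n\,dt}{2\pi i\,W_n(t)}$$

have bounded total variation, concentrate at $x$, and have total mass $\pm1+o(1)$.

For a vector $v$, put $\phi=\beta g=(aB+bA)/\tilde A$. This function is analytic on the closed disc, and (2.3) equals $\int|\phi|^2d\nu$. By coprimeness, $aB+bA$ ranges over all polynomials of degree at most $2n$. In particular, $\phi$ can be any polynomial of degree at most $n$.

Since $\phi/W_n=f+b/B$, Cauchy's formula gives, for $|z|=1$,

$$f(z)=\frac1{2\pi i}\oint\frac{\phi(t)\,dt}{W_n(t)(z-t)}=\pm\frac1{\omega_n}\Big(\frac{\phi(x)}{z-x}+o(1)\|\phi\|\Big).$$

The error is uniform in $z$ and $v$, because the functions $\phi(t)/(z-t)$ with $\|\phi\|\le1$ are uniformly bounded and equicontinuous near $\Gamma$.

Next, $|W_n(x_n)|\le|\beta(x_n)|\,\|B\|_\infty$ and $|\beta(x_n)|$ is exponentially small, so $\omega_n/V_n\to0$. The term $g$ in $b=g-Bf$ is therefore negligible. Uniformly in $v$,

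$$\|v\|=\frac{V_n}{\omega_n}\big(|\phi(x)|+o(1)\|\phi\|\big). \qquad (3.4)$$

Taking $\phi=1$ shows that every input has $\alpha\le(1+o(1))\omega_n^2/V_n^2$.

The spectral density of (3.3) is the Poisson kernel at $x$. For this input, $\int|\phi|^2d\nu$ is at least $|\phi(x)|^2$, and also at least a fixed positive multiple of $\|\phi\|^2$. By (3.4), its value of $\alpha$ is at least $(1-o(1))\omega_n^2/V_n^2$. This proves (3.2) and the optimality of (3.3).

For white noise, use $|\phi(x)|^2\le\|\phi\|^2/(1-x^2)$. Fixed polynomials come arbitrarily close to equality, so $\alpha_w/\alpha^*\to1-x^2$.

Finally, let $\nu$ be a weak limit point of asymptotically optimal spectra. By (3.4), $\int|\phi|^2d\nu\ge\phi(x)^2$ for every real polynomial $\phi$. The choice $\phi=1$ shows that $\nu$ has mass one. The choice $\phi=1+\epsilon z^j$, with small $\epsilon$ of either sign, shows that its $j$th covariance is $x^j$.

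∇∇∇

A cascade of $n$ equal lags illustrates the result. Take $A=(z-p)^n$ and $B=z^n$ with $0<p<1$, and put

$$x=\frac{1-\sqrt{1-p^2}}p,\qquad \zeta=\frac{z-x}{1-xz}.$$

Then $|W_n|^{1/n}=|\zeta^2-x^2|/|1-x^2\zeta^2|$. Condition S holds for a curve which follows the imaginary $\zeta$-axis, is straightened near $x$, and returns close to the circle. Hence

$$(\alpha^*)^{1/n}\to\frac{x^4}{(1+p)^2}.$$

For $p=0.6$, the optimal input has its pole at $1/3$ and improves on white noise by the limiting factor $9/8$. Each additional lag reduces the best rate by a factor of about 207. Condition S persists if the poles and zeros are spread, with limiting distributions, over small discs about $p$ and $0$.

The results also apply to nonadaptive identification. For Gaussian $w$ with $\sigma>0$ and known $L$, the matrix $M/\sigma^2$ is the Fisher information per sample. For $L=A$ and $\sigma=0$, $M$ is the information matrix of the output error model with unit white Gaussian measurement noise. In both cases Theorem 1 evaluates the largest eigenvalue of the Cramér-Rao bound under the best stationary input, up to polynomial factors and subject to Condition R.

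## 4. CONCLUSIONS

For typical stable scalar plants, in the sense of Condition R, the best small-gain convergence rate is determined up to polynomial factors by the pass height, the noise level and the norms of the coefficients. This gives exact exponents for the random noise-free plants of Theorem 2. The same analysis determines the exponent of their smallest Hankel singular value.

Input design improves the minimum eigenvalue over white noise by at most the factor $K$. For noise-free families satisfying Condition S, the improvement tends to $1/(1-x^2)$ and is achieved by a first-order autoregression.

The powers of $K$ in Theorem 1 have not been optimized, so that theorem is informative mainly at high order. For nonstationary inputs, Theorem 3 bounds the initial transient and makes no claim about the eventual exponential rate. Optimal inputs for complex or multiple passes, and multivariable plants, are not treated.

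## Appendix

Two facts are used repeatedly.

First, for $f=\sum_{j\ge1}f_jz^{-j}$ in $\mathcal K$, put $f^\sharp=\sum_{j\ge1}\bar f_jz^{j-1}$. This function is analytic on the closed disc and equals $\bar f/z$ on the circle. Hence

$$|f^\sharp|\le\sqrt K\|f\|\ \text{ on the disc},\qquad \frac1{2\pi i}\oint ff^\sharp dz=\|f\|^2 \qquad (A.1)$$

for any contour in the disc which winds once around each pole.

Second, call $\lambda>0$ *regular* if it is not a critical value of $|W|$ on the closed disc, or of its restriction to the circle. All but finitely many levels are regular. For such a level, the set

$$E_\lambda=\{|z|\le1:\ |W(z)|\le\lambda\}$$

is bounded by finitely many disjoint piecewise smooth Jordan curves. The curve $|W|=\lambda$ is algebraic of degree at most $4n$, so almost every line meets it at most $4n$ times. By Crofton's formula, its length in the disc is at most $4\pi n$. Thus

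$$\operatorname{length}(\partial E_\lambda)\le4\pi n+2\pi\le2\pi K. \qquad (A.2)$$

Two points of one component of $E_\lambda$ can be joined within it by a path of length at most $2+2\pi K\le7K$. To construct the path, follow the segment between them. Whenever it leaves the component, follow the boundary curve concerned to its last intersection with the segment.

### Proof of Lemma 1

Write $\Pi^2=\|A\|^2+\|B\|^2$.

For a white input, (2.3) equals $Q=\|g\|^2+\sigma^2\|f\|^2$. Since $b/\tilde L$ is analytic on the disc, $P_-g=P_-(Hf)$. Hence $Q\ge(s^2+\sigma^2)\|f\|^2$. By (2.2),

$$\|v\|^2\le2K\big(\Pi^2\|f\|^2+\|L\|^2\|g\|^2\big)\le2K\,T(s)\,Q .$$

This is the lower bound.

For the upper bound we may use complex test vectors, because $M$ is real and symmetric. The vector $a=0$, $b=L$ gives

$$\alpha^*\le\|L\|^{-2}. \qquad (A.3)$$

Let $f_0$ attain the minimum in (2.5), and let $z_0$ maximize $|A|^2+|B|^2$ on the circle. Put

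$$\chi=(z_0-z)f_0^\sharp,\qquad f=P_-(\chi f_0),\qquad g=P_-(Hf)=P_-\big(\chi P_-(Hf_0)\big).$$

Both $f$ and $g$ belong to $\mathcal K$. By (A.1) and (2.4),

$$\|f\|\le2\sqrt K,\qquad \|g\|\le2\sqrt K\,s,\qquad \|g\|_\infty\le2Ks.$$

Cauchy's formula on a circle of radius between $\rho$ and $1$ gives

$$f(z_0)=\frac1{2\pi i}\oint\frac{\chi(t)f_0(t)}{z_0-t}\,dt=\|f_0\|^2=1.$$

Define $a$ and $b$ by (2.2). The function $b=\tilde L(g-Hf)$ is analytic on the closed disc. Written as $\tilde Lg-Bf$, it has no finite singularity outside the disc and is $O(z^{n-1})$ at infinity. It is therefore a polynomial of admissible degree. For this vector, (2.3) is at most $4K^2(s^2+\sigma^2)$ under every admissible input.

The pair $(a(z_0),b(z_0))$ has length at least $\Pi-2K^{3/2}s\|L\|$. If $4K^{3/2}s\|L\|\le\Pi$, it follows that $\|v\|^2\ge\Pi^2/(4K)$, and so

$$\alpha^*\le16K^3(s^2+\sigma^2)/\Pi^2. \qquad (A.4)$$

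If $4K^{3/2}s\|L\|>\Pi$, then (A.4) follows from (A.3). Together, (A.3) and (A.4) give $\alpha^*T(s)\le16K^3+1\le17K^3$.

### Proof of Lemma 2

Let $\lambda<h$ be regular, and let $E$ be the union of those components of $E_\lambda$ which contain poles. By (1.4), $E$ contains no zero and does not meet the circle.

For $f\in\mathcal K$ put $g=P_-(Hf)$. Then $g/H-f$ is analytic on $E$, and (A.1) gives

$$\|f\|^2=\frac1{2\pi i}\oint_{\partial E}\frac{\beta g\,f^\sharp}{W}\,dz .$$

The function $\beta g$ is analytic on the disc and is bounded there by $\sqrt K\|g\|$. By (A.1) and (A.2), $\|f\|^2\le K^2\|g\|\,\|f\|/\lambda$. Hence $s\ge\lambda/K^2$. Let $\lambda$ increase to $h$.

### Proof of Lemma 3

Both $s$ and $h$ are proportional to the modulus of the leading coefficient of $B$, so we take $B$ monic.

*Step 1: a residue functional.* For a rational function $\phi(t)$, let $R[\phi]$ be the sum of the residues of $\phi/W$ at the roots of $A$.

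Suppose $\phi$ is analytic on the closed disc, and let $f\in\mathcal K$ be the sum of the principal parts of $\phi/W$ at these roots. Then $Hf-\phi/\beta$ is analytic on the disc, so $P_-(Hf)=P_-(\phi/\beta)$. Since $R[\phi]$ is the coefficient of $z^{-1}$ in $f$,

$$|R[\phi]|\le\|f\|\le\|\phi\|/s. \qquad (A.5)$$

Let $F(z)=R[1/(z-t)]$, which is the function $f$ belonging to $\phi=1$. The product $WF$ is analytic on the closed disc. It equals $1$ at each pole and $0$ at each zero in the disc. On the circle, $|F|\le\sqrt K/s$.

*Step 2: a differential equation.* Let $y$ run over the roots of $AB$ and $c$ over the roots of $AL$, with multiplicity. Each list has at most $K$ members, and

$$\ell(z)=\frac{W'(z)}{W(z)}=\sum_y\frac1{z-y}+\sum_c\frac c{1-cz}.$$

Integration by parts in the contour integral defining $F$ gives $F'(z)=-R[\ell(t)/(z-t)]$. Therefore

$$(WF)'(z)=W(z)\,R\Big[\frac{\ell(z)-\ell(t)}{z-t}\Big],$$

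and expanding the divided difference gives

$$(WF)'=\sum_c\frac{c^2\,W}{1-cz}\,R\Big[\frac1{1-ct}\Big]-\sum_y\frac W{z-y}\,R\Big[\frac1{t-y}\Big]. \qquad (A.6)$$

Equations of this type are familiar for Cauchy transforms of semiclassical weights (Magnus (1995)).

By (A.5), $|R[1/(1-ct)]|\le K/s$. The coefficients $R[1/(t-y)]$ need not obey (A.5), and this is where Condition R is used.

*Step 3: the remaining coefficients are derivatives.* Regard

$$J=R[1]=\sum_i\frac{\tilde A(p_i)\tilde L(p_i)}{A'(p_i)B(p_i)}$$

as a rational function of the poles $p_i$ and zeros $z_j$, with $\tilde A(t)=\prod_i(1-p_it)$. Differentiating its contour integral gives

$$\frac{\partial J}{\partial z_j}=R\Big[\frac1{t-z_j}\Big],\qquad \frac{\partial J}{\partial p_i}=R\Big[\frac1{t-p_i}\Big]-m\,R\Big[\frac t{1-p_it}\Big], \qquad (A.7)$$

where $m=1$ if $L$ is fixed and $m=2$ if $L=A$.

Write $J$ over the denominator $\prod_{i<k}(p_i-p_k)\prod_{i,j}(p_i-z_j)$. In any one root, the denominator has degree at most $2n$ and the numerator has degree at most $6n$.

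The plant has at most $2n$ real coordinates, namely the real roots and the real and imaginary parts of the pairs. In any one such coordinate $\xi$, the numerator and denominator have at most $16n$ roots between them. Thus, for almost every value of the other coordinates,

$$\Big|\frac{\partial J}{\partial\xi}\Big|\le\frac{16n}\delta|J| \qquad (A.8)$$

outside a set of values of $\xi$ of length at most $32n\delta$. If the numerator vanishes identically in $\xi$, then (A.8) is trivial.

Under Condition R, an event whose sections along one coordinate have length at most $l$ has probability at most $2D^2l$. So (A.8) holds for all coordinates except with probability $128n^2D^2\delta$.

Similarly, two given roots are closer than $\delta$ with probability at most $4D^2\delta$. To see this, compare their real parts, or use the imaginary part if they are conjugates. There are at most $2n^2$ pairs. The total exceptional probability is at most $136n^2D^2\delta\le\eta$.

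Work from now on outside this exceptional event. For a conjugate pair $\xi_1\pm i\xi_2$, the derivatives with respect to the two roots are $\frac12(\partial/\partial\xi_1\mp i\,\partial/\partial\xi_2)$. By (A.5), $|J|\le1/s$ and $|R[t/(1-p_it)]|\le K/s$. Hence (A.7) and (A.8) give, for every $y$,

$$\Big|R\Big[\frac1{t-y}\Big]\Big|\le\frac{8K}{\delta s}+\frac{2K}s\le\frac{10K}{\delta s}. \qquad (A.9)$$

*Step 4: integration across the pass.* Let $\lambda>h$ be regular. There is a path $\gamma$ in $E_\lambda$, of length at most $7K$, from a pole to a zero or to the circle. Its diameter is at least $\delta$, because the roots are separated and $1-\rho\ge1/K\ge\delta$.

We claim that on $\gamma$,

$$\Big|\frac{W(z)}{z-y}\Big|\le\frac{20K\lambda}\delta. \qquad (A.10)$$

Put $r=\delta/(4K)$. Where $|z-y|\ge r$, the left side is at most $\lambda/r$. On the convex set $\{|z-y|\le r,\ |z|\le1\}$, the logarithmic derivative of $W/(z-y)$ has modulus at most $2K/\delta+K^2\le3K/\delta$. The modulus of $W/(z-y)$ therefore varies on this set by a factor at most $e^{3/2}<5$. If $\gamma$ meets the set, it also contains a point with $|z-y|=r$. This proves (A.10).

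By (A.6), (A.9) and (A.10), on $\gamma$ we have

$$|(WF)'|\le\frac{K^3\lambda}s+\frac{200K^3\lambda}{\delta^2s}\le\frac{201K^3\lambda}{\delta^2s}.$$

The function $WF$ equals $1$ at the start of $\gamma$ and has modulus at most $\sqrt K\lambda/s$ at its end. Integrating along $\gamma$ gives

$$1\le\frac{\sqrt K\,\lambda}s+\frac{1407K^4\lambda}{\delta^2s}.$$

Letting $\lambda$ decrease to $h$ yields $s\le1408K^4\delta^{-2}h$, which is (2.7).
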